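\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bef}{\lhd}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{No Ordinally Efficient and Envy-Free Rule Guarantees a\\ Pure Nash Equilibrium for Four or More Agents and Houses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient and envy-free rules for random assignment cannot be strategyproof. A much weaker requirement is that the game in which agents report rankings has a pure Nash equilibrium, and the probabilistic serial (PS) rule was thought to meet it. We show that no such rule does. For any $n\ge 4$ agents and $m\ge 4$ houses, we construct a single profile of expected-utility preferences at which every ordinally efficient and envy-free rule on strict rankings has no pure Nash equilibrium. Both properties are meant in the usual stochastic dominance sense. The result persists if the utilities are slightly perturbed, if sufficiently small gains are ignored, and if agents may attach arbitrary messages to their rankings. In particular, the existence theorem of Aziz et al.\ (2015) for PS is false, and no other rule with these two properties can restore it. For $m=n$ the threshold is exact, since PS always has a pure equilibrium when $n\le 3$. Finally, for $m=n$ we show that existence can be recovered by weakening envy-freeness to anonymity (when $n\ge 11$), or by moving to cardinal reports and the cardinal versions of the two properties.
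\end{abstract}

\section{Introduction}

When an allocation rule can be manipulated, its behaviour on truthful reports says little about what will happen, and one turns to its equilibria. The first thing to ask is whether there is any profile of reports from which nobody wishes to move.

We study this question for the \emph{assignment problem}. Each of $n$ agents ranks $m$ objects, called houses, and a rule returns the probability with which each agent receives each house~\cite{HZ79,BM01}. The best known fair rule is the \emph{probabilistic serial (PS)} rule, in which all agents consume their favourite remaining house at a common speed. PS owes its standing to two properties: it is \emph{ordinally efficient} and \emph{envy-free}~\cite{BM01,Koj09}.

These properties conflict with truthfulness. For $n\ge4$, Bogomolnaia and Moulin~\cite{BM01} showed that no strategyproof rule is ordinally efficient and treats equals equally. For $n\ge 3$, Nesterov~\cite{Nes17} showed that no strategyproof rule is ex post efficient and envy-free. Later impossibility theorems use parts of strategyproofness~\cite{MS20} or a robust Bayesian version of it~\cite{DM20}. All of them constrain the incentives of an agent who reports the truth. They leave open that agents misreport and still settle on a \emph{pure Nash equilibrium (PNE)}.

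This is the possibility pursued by Aziz, Gaspers, Mackenzie, Mattei, Narodytska and Walsh~\cite{AGM15}, whose paper is the closest to ours. For two agents they constructed a ``threat profile'' that is a PNE of PS. They also stated, with a proof sketch, that PS has a PNE for all numbers of agents and houses and all utilities~\cite[Theorem~2]{AGM15}. The statement has since been repeated as a basic fact about the rule~\cite{Wal20,Wal23}. It would imply that efficiency, envy-freeness and the existence of a PNE are compatible. We ask: \emph{(i) Does any efficient and envy-free rule guarantee a PNE? (ii) If not, at what size does the guarantee break down? (iii) What can be given up to recover it?}

Neighbouring models suggest a positive answer to the first question. Round-robin allocation always has a PNE that yields the truthful outcome~\cite{AGW17}, and all its pure equilibria are approximately fair for additive utilities~\cite{AAB26}. When monetary transfers are possible, manipulating an envy-free solution leads back to envy-free allocations~\cite{TT95}. The negative results we know of concern particular procedures, such as versions of envy-cycle elimination~\cite{ABR26}. For random assignment, Ekici and Kesten~\cite{EK16} showed that equilibria of PS need not be efficient or envy-free for the true preferences, and Heo and Manjunath~\cite{HM17} studied which rules can be implemented by general game forms. In contrast, we make no demand on the equilibrium other than that it exists.

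\bigskip
\noindent\textbf{Contributions.\;}
For all $n\ge4$ and $m\ge4$, we give one utility profile at which \emph{no} ordinally efficient and envy-free rule on strict rankings has a PNE (Theorem~\ref{th:main}). The rule need not be anonymous, neutral, monotone or computable. It may collect arbitrary additional messages, and its designer may know the utilities. So for rules with these two properties, the classical impossibility extends from truthful dominant strategies to the bare existence of a pure equilibrium. Taking the rule to be PS refutes Theorem~2 of~\cite{AGM15}.

The difficulty is that the two properties do not determine the assignment. A rule can use the remaining freedom to reward agents at one profile and to punish them at neighbouring profiles. We show that at every profile some agent has a deviation that pays off however this freedom is used.

We then mark the limits of the result for $m=n$. PS always has a PNE when $n\le3$, so the threshold is exact (Theorem~\ref{th:three}). For $n\ge11$ there is an anonymous and ordinally efficient rule that always has a PNE (Theorem~\ref{th:anon}). Hence equal treatment of equals, which suffices in~\cite{BM01}, does not suffice here. Existence can also be guaranteed when the reports and the two properties are cardinal (Theorem~\ref{th:card}).

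\section{Preliminaries}

Let $N$ be a set of $n$ agents and $H$ a set of $m$ houses. A \emph{profile} $\succ$ lists a strict ranking $\succ_i$ of $H$ for each agent $i$. Her \emph{top} is the first house of $\succ_i$, and her \emph{upper sets} are the initial segments of $\succ_i$. An \emph{assignment} is a nonnegative matrix $x=[x_i(h)]$ whose columns sum to $1$ and whose rows sum to $m/n$. We write $x_i(S)=\sum_{h\in S}x_i(h)$, and say that $i$ \emph{holds} $h$ if $x_i(h)>0$. Agent $i$ has a utility $u_i(h)$ for each house, without ties, and maximizes the expected utility $u_i(x)=\sum_h u_i(h)x_i(h)$.

An assignment $x$ is \emph{envy-free} for $\succ$ if $x_i(U)\ge x_j(U)$ for all agents $i,j$ and every upper set $U$ of $i$. In particular, $x_i(U)\ge |U|/n$. It is \emph{(ordinally) efficient} if no assignment $y\ne x$ has $y_i(U)\ge x_i(U)$ for every $i$ and every upper set $U$ of $i$.

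If $x$ is efficient, there is a strict linear order $\bef_x$ on $H$ such that
\begin{equation}\label{eq:order}
g\succ_i h\ \text{ and }\ x_i(h)>0\quad\Longrightarrow\quad g\bef_x h .
\end{equation}
Otherwise the pairs $(g,h)$ on the left would contain a cycle, and trading a small amount along it would improve $x$ (see~\cite[Lemma~3]{BM01}). We call $x$ \emph{admissible} for $\succ$ if it is envy-free and has such an order, and we then fix one. The admissible assignments for a profile form a finite union of polytopes, and hence a compact set.

\paragraph{The Probabilistic Serial Rule.}
Under PS, every agent consumes at unit speed the best house in her ranking that is not yet exhausted, and $x_i(h)$ is the amount of $h$ that she consumes. The result is efficient and envy-free~\cite{BM01,Koj09}. Other assignments can have both properties as well.

\begin{example}
Let agents $1$ and $2$ report $a,b,c$, and let agent $3$ report $b,c,a$. Both
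\[
\begin{pmatrix}1/2&1/6&1/3\\1/2&1/6&1/3\\0&2/3&1/3\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1/2&1/3&1/6\\1/2&1/3&1/6\\0&1/3&2/3\end{pmatrix}
\]
are efficient and envy-free. The first is the PS assignment. By choosing the second, a rule halves the share that agent $3$ receives of her top.
\end{example}

\paragraph{Mechanisms and Equilibria.}
A \emph{rule} maps profiles to assignments. More generally, an \emph{ordinal mechanism} gives each agent a set of messages and maps message profiles to assignments. Each message names a ranking, and each agent has a message for every ranking. The mechanism is efficient and envy-free if its outcome always has these properties for the named rankings. A PNE is a message profile at which no agent can raise her expected utility by changing her message.

To treat all mechanisms at once, call a pair $(\succ,x)$ \emph{stable} for $u$ if $x$ is admissible for $\succ$ and the following holds. For every agent $i$ and every ranking $\succ_i'$, some assignment $y$ that is admissible for $(\succ_i',\succ_{-i})$ satisfies $u_i(y)\le u_i(x)$. We call $y$ the \emph{reply} to this deviation. Any PNE of any efficient and envy-free ordinal mechanism yields a stable pair.

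\section{Non-Existence of Pure Nash Equilibria}

In our main result, the utilities are chosen before the mechanism.

\begin{theorem}\label{th:main}
For all $n\ge4$ and $m\ge4$, there is a utility profile $u$ at which no efficient and envy-free ordinal mechanism has a PNE.

Moreover, there is a $\delta>0$, depending on $n$ and $m$, with the following property. For all utilities within $\delta$ of $u$ in each entry, every such mechanism and every message profile, some agent gains more than $\delta$ by changing her message.
\end{theorem}

The core of the proof is the case $m=4$, treated in Section~\ref{sec:four}. Further houses can be added one at a time.

\begin{lemma}\label{lem:pad}
If some utility profile with $n\ge2$ agents and $m$ houses has no stable pair, then the same is true with $n$ agents and $m+1$ houses.
\end{lemma}

\begin{proof}
Rescale the utilities to lie in $[0,1]$, and add a house $z$ that is worth $M>mn^2$ to everyone. Suppose that $(\succ,x)$ is stable in the new instance.

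Assume that some agent $j$ has a top $h\ne z$. Let any $i\neq j$ deviate to a ranking that begins $z,h$, and let $y$ be the reply. If $y_i(h)>0$, then $z\bef_y h$, so $y_j(z)=0$. If $y_i(h)=0$, then $y_i(z)\ge y_j(z)+y_j(h)$. Every agent holds at least $1/n$ of her top, so in both cases $y_i(z)\ge y_j(z)+1/n$. Nobody holds more of $z$ than $i$, and therefore $y_i(z)\ge 1/n+1/n^2$. Agent $j$ secures $1/n$ of $z$ by ranking it first. By stability, the total utility of $x$ is at least $M+M(n-1)/n^2>M+m$, which is impossible.

So everyone ranks $z$ first. Each agent then holds exactly $1/n$ of $z$, both in $x$ and in the reply to any deviation that keeps $z$ first. Deleting $z$ gives a stable pair for the original instance, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:four} below and Lemma~\ref{lem:pad}, some $u$ has no stable pair. This gives the first statement. If the second failed for every $\delta$, we would have a sequence of utility profiles tending to $u$, each with a profile, an admissible assignment, and admissible replies whose gains are bounded by numbers tending to $0$. There are finitely many profiles and deviations. Along a subsequence, the profile is constant and all these assignments converge. The limit is a stable pair for $u$, a contradiction.
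\end{proof}

\begin{corollary}
For all $n\ge4$ and $m\ge4$, PS has no PNE on a nonempty open set of utility profiles.
\end{corollary}

The proof sketch in~\cite{AGM15} models PS as an extensive form game, solves it by backward induction, and reads a ranking for each agent off the equilibrium path. The last step is not valid. A subgame perfect strategy also says how to react to deviations, and a fixed ranking need not reproduce those reactions. The two-agent result of~\cite{AGM15} does not use this argument.

\section{Case of Four Houses}\label{sec:four}

Let $n\ge 4$, $H=\{a,b,c,d\}$ and $T=\{b,c,d\}$. Each agent receives a total of $q=4/n\le1$. There are three agents $e,s,t$ and a set $K$ of $n-3$ further agents. Put $L=K\cup\{e\}$ and $V=K\cup\{s\}$, so that $|L|=|V|=n-2$. Fix
\begin{equation}\label{eq:eps}
\frac1{(n-2)^2}<\varepsilon_s<\frac2{(n-2)(n-1)},\qquad
\frac1{(n-1)^2}<\varepsilon_t<\frac1{(n-2)(n-1)} .
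\end{equation}
Both intervals are nonempty because $n\ge4$. The utilities depend on a small $\eta>0$. The \emph{target} $g_i$ of agent $i$ is the house in $T$ that she values most.

\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $a$ & $b$ & $c$ & $d$ & target\\
\midrule
agents in $K$ & $1$ & $\eta$ & $\eta^2$ & $0$ & $b$\\
$e$ & $1$ & $\eta^2$ & $0$ & $\eta$ & $d$\\
$s$ & $1-\varepsilon_s$ & $1$ & $\eta^2$ & $0$ & $b$\\
$t$ & $1-\varepsilon_t$ & $\eta^2$ & $1$ & $0$ & $c$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{th:four}
For every $n\ge 4$ and all sufficiently small $\eta>0$, this instance has no stable pair.
\end{theorem}

The following example shows the game that drives the proof.

\begin{example}
Let $n=4$, $\varepsilon_s=3/10$ and $\varepsilon_t=2/15$. Run PS with the two agents in $L$ reporting truthfully. Agent $s$ chooses a row and agent $t$ a column below. The entries are their utilities as $\eta\to0$, multiplied by $360$.
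\begin{center}
\begin{tabular}{ccc}
\toprule
 & $c,a,b,d$ & $a,c,b,d$\\
\midrule
$b,a,c,d$ & $270,\ 300$ & $240,\ 304$\\
$a,b,c,d$ & $264,\ 320$ & $243,\ 318$\\
\bottomrule
\end{tabular}
\end{center}
Agent $s$ wants to put $a$ first exactly when $t$ does. Agent $t$ wants to put $a$ first exactly when $s$ does not.
\end{example}

We show that neither other reports nor other rules escape this cycle. In a stable pair, all agents in $L$ must rank $a$ first, and every agent must rank her target first within $T$. These facts bound the payoffs of $s$ and $t$ tightly enough to recover the cycle.

\subsection{Stable Pairs in the Limit}

We begin with a consequence of $q\le1$.

\begin{lemma}\label{lem:source}
Let $y$ be admissible and let $S\subseteq H$. Say that each agent chooses the house of $S$ that she ranks highest. If $h\in S$ is held by an agent who does not choose it, then some $h'\in S$ with $h'\bef_y h$ is chosen by at least two agents and is held only by agents who choose it.
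\end{lemma}

\begin{proof}
Among the agents who hold a house of $S$ other than their choice, let $j$ be one whose choice $h'$ is earliest in $\bef_y$. By~\eqref{eq:order}, $h'\bef_y h$. A holder of $h'$ who did not choose it would have a still earlier choice. If only $j$ chose $h'$, she would hold all of it and part of another house, which exceeds $q$.
\end{proof}

A \emph{fan} is an agent whose top is $a$. A profile is \emph{regular} if all agents in $L$ are fans and no two non-fans have the same top. By Lemma~\ref{lem:source} with $S=H$, only fans hold $a$ in an admissible assignment for a regular profile. By envy-freeness they share it equally.

Suppose that Theorem~\ref{th:four} is false. Along some sequence $\eta\to0$, there are then stable pairs $(\succ,x^\eta)$ with a common profile $\succ$, such that $x^\eta$ and the replies to all deviations converge. Let $x=\lim x^\eta$. Unless stated otherwise, ``holds'' refers to $x$, and the reply $y$ to a deviation by $i$ means the limit of the replies. All these limits are admissible, and they satisfy the following.
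\begin{itemize}
\item[(R1)] If $i\in L$, then $y_i(a)\le x_i(a)$.
\item[(R2)] If $i\in\{s,t\}$, then $y_i(g_i)+(1-\varepsilon_i)y_i(a)\le x_i(g_i)+(1-\varepsilon_i)x_i(a)$.
\item[(R3)] If $\succ$ and the new profile are regular and have the same fans, then $y_i(g_i)\le x_i(g_i)$.
\end{itemize}
The first two are limits of the stability inequalities. In (R3), agent $i$ has the same share of $a$ before and after deviating, for every $\eta$. We cancel this share, divide by $u_i(g_i)$, and take the limit.

\subsection{Reports on the Contested House}

We first determine how much of $a$ an agent can secure against every rule.

\begin{lemma}\label{lem:secure}
Fix the reports of the agents other than $i$, and let $r$ of them be non-fans. Agent $i$ has a report for which every admissible $y$ satisfies
\[
y_i(a)\ge\frac1{n-\min\{r,2\}} .
\]
If $r\ge3$, the inequality can be made strict, unless $n=4$ and the other three reports all begin with the same two houses $h,a$.
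\end{lemma}

\begin{proof}
Agent $i$ ranks $a$ first. If the non-fans have distinct tops, Lemma~\ref{lem:source} gives $y_i(a)=1/(n-r)$, and we are done. Otherwise let $h$ be a most frequent top among the non-fans, shared by $f\ge2$ agents, and let $i$ rank $h$ second. Suppose that $y_i(a)\le 1/(n-2)$. We show that equality holds, and that this is impossible when strictness is claimed.

\emph{Case 1: $y_i(h)>0$.} Then $a\bef_y h$, so the $f$ agents with top $h$ hold no $a$. Each of the others holds at most $y_i(a)$. Hence $f=2$ and each of the others holds exactly $1/(n-2)$. If $r\ge3$, one of them is a non-fan. Lemma~\ref{lem:source} then gives a house $h'\bef_y a$ that is held only by the agents with top $h'$. By the choice of $h$ there are exactly two of them, and $n\ge5$ because $h'\ne h$. Each of the two holds at least $1/2+1/(n-2)$ in total. This exceeds $4/n$, since $(n-4)^2>0$.

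\emph{Case 2: $y_i(h)=0$.} Then $y_i(a)=y_i(\{a,h\})\ge2/n$. So $n=4$, $y_i(a)=1/2$, and everyone holds exactly $1/2$ of $\{a,h\}$. Suppose that $r=3$ and the exception does not apply. We use the third position of $i$'s report. If $f=2$, let $j$ be the non-fan whose top $h'$ is not $h$. If $f=3$, let $j$ be a non-fan whose second house $h'$ is not $a$. Agent $i$ ranks $h'$ third. She holds at least $3/4$ of $\{a,h,h'\}$, so she holds $h'$, and both $a$ and $h$ precede $h'$ in $\bef_y$. Hence $y_j(a)=0$. Also $y_j(h)=0$ if $f=2$, and $y_j(h)\le1/3$ if $f=3$. This contradicts $y_j(\{a,h\})=1/2$.
\end{proof}

\begin{lemma}\label{lem:fans}
All agents in $L$ are fans, and in $x$ the fans share all of $a$ equally.
\end{lemma}

\begin{proof}
Let $D$ be the set of non-fans. By (R1), the bounds of Lemma~\ref{lem:secure} apply to $x_i(a)$ for each $i\in L$, with $r=|D\setminus\{i\}|$. Suppose that $j\in L\cap D$. Then $j$ holds $a$, so $|D|\ge2$ by Lemma~\ref{lem:source}.

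Let $|D|=2$. If $L$ contains a fan, she holds at least $1/(n-2)$ of $a$. So do all $n-2$ fans, and nothing is left for $j$. Otherwise $L=D$ and $n=4$. Both agents in $L$ then hold at least $1/3$ of $a$, and so do both fans, which is impossible.

Let $|D|\ge3$. Every agent in $L$ holds at least, and hence exactly, $1/(n-2)$ of $a$. So $s$ and $t$ hold none and are non-fans. An agent in $L\setminus\{j\}$ faces $r\ge3$, so the exception of Lemma~\ref{lem:secure} applies. The reports of $j$ and $s$ then both begin with $h,a$, and envy-freeness gives $x_s(a)=x_j(a)>0$, a contradiction.

Thus $D\subseteq\{s,t\}$. Each agent in $L$, and hence each fan, holds at least $1/(n-|D|)$ of $a$.
\end{proof}

Let $\alpha\in\{\frac1n,\frac1{n-1},\frac1{n-2}\}$ be the share of $a$ held by a fan. Write $A_i=x_i(a)\in\{0,\alpha\}$ and $A(Z)=\sum_{i\in Z}A_i$. The next lemma allows us to use (R3).

\begin{lemma}\label{lem:regular}
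If $s$ and $t$ are both non-fans, then their tops differ and neither has the other's target as her top. If $n\ge5$, the top of $t$ is not $b$.
\end{lemma}

\begin{proof}
A non-fan holds her target, by (R2), because she secures $1/n$ of it by ranking it first. She also holds her top. So if the lemma fails, there is a non-fan $i\in\{s,t\}$ with top $h\ne g:=g_i$ such that the other agent $i'\in\{s,t\}$ satisfies one of the following:
\begin{itemize}
\item $i'$ is a non-fan who holds $h$, and $\alpha=1/(n-2)$; or
\item $i'$ is a fan, $n\ge5$, and $\alpha=1/(n-1)$.
\end{itemize}
Let $Y$ be the set of holders of $h$, and let $f=|Y|$. All agents outside $Y$ are fans. Since $h\bef_x g$, all agents in $Y$ rank $h$ above $g$. By envy-freeness $x_i(h)\ge1/f$, so $x_i(g)\le q-1/f$.

Let $h'$ be the remaining house of $T$, and let $i$ report $g,a,h,h'$. The new profile is regular and has the same fans. So the reply $y$ has $y_j(a)=A_j$ for all $j$, and (R2) gives $y_i(g)\le x_i(g)$.

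\emph{Case 1: $y_i(h)>0$.} Then $g\bef_y h$, so no agent in $Y\setminus\{i\}$ holds $g$ in $y$. Envy-freeness for the upper set $\{g,a\}$ gives $y_i(g)\ge(1+(n-f)\alpha)/(n-f+1)$. Therefore
\[
\frac{1+(n-f)\alpha}{n-f+1}+\frac1f\le\frac4n .
\]
This is false for $f=1$ and for $f=n$. For $1<f<n$, the left side is at least $4/(n+1)+\alpha/2$, so we need $\alpha\le8/(n(n+1))$. That leaves only $n=5$ and $\alpha=1/4$. For $f=2,3,4$ the left side is then $15/16$, $5/6$ and $7/8$, each more than $4/5$.

\emph{Case 2: $y_i(h)=0$.} Then $y_i(g)=y_i(\{g,a,h\})\ge3/n$. This forces $y_i(g)=x_i(g)=3/n$ and $x_i(h)=1/n$. By envy-freeness, $x_j(h)=1/n$ and $y_j(h')=1/n$ for all $j$. In particular $Y=N$, and $h'$ is last in $\bef_y$.

Consider any $j\ne i$ with $y_j(g)>0$. There is one, since $3/n<1$. She ranks $h$ above $g$ and $g$ above $h'$. Since $x_i(\{h,g\})=q$ and $j$ does not envy $i$ in $x$, we have $x_j(h')=0$. Hence
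\[
x_j(g)=3/n-A_j,\qquad y_j(g)=3/n-A_j-y_j(h).
\]
We claim that $y_j(h)>0$. If $j$ is a non-fan, then $h$ is her top. If she is a fan, then $\{a,h\}$ is an upper set for her, and $y_i(\{a,h\})=0$, so $y_j(\{a,h\})\ge2/(n-1)>\alpha$. Thus $y_j(g)<x_j(g)$ for every such $j$. As $y_i(g)=x_i(g)$, the shares of $g$ in $y$ sum to less than $1$, a contradiction.
\end{proof}

\subsection{Reports on the Other Houses}

An agent \emph{points to} the house of $T$ that she ranks highest. Let $F_h$ be the set of agents who point to $h$ in $\succ$. By Lemma~\ref{lem:regular}, each $F_h$ contains at most one non-fan. Call $h$ \emph{closed} if only agents in $F_h$ hold it. An agent is \emph{aligned} if she points to her target. Our aim is to show that everyone is aligned. Define
\[
X_i=x_i(\{a,g_i\}),\qquad \ell_i=q-X_i,\qquad Z_i=F_{g_i}\cup\{i\},
\]
\[
\beta(Z)=\frac{1+A(Z)}{|Z|},\qquad \capa(Z)=q|Z|-A(Z),\qquad \gamma=\frac{3-\alpha}{n-1}.
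\]
Here $\ell_i$ is what $i$ holds of the two houses other than $a$ and her target, and $\capa(Z)$ is the total that the agents in $Z$ hold of $T$. By envy-freeness,
\begin{equation}\label{eq:follow}
x_j(g_i)\ge X_i-\alpha\qquad\text{for all }j\in F_{g_i}.
\end{equation}

The next lemma limits how a rule can answer an agent who goes for her target. After her target, she lists the house that is more in demand. As in the threat profile of~\cite{AGM15}, the position of a house matters even when she receives none of it.

\begin{lemma}\label{lem:target}
Suppose that $\ell_i>0$ and $X_i<\beta(Z_i)$. Write $T=\{g_i,h_1,h_2\}$, where $\capa(F_{h_1}\setminus\{i\})\ge\capa(F_{h_2}\setminus\{i\})$. Let $i$ report $a,g_i,h_1,h_2$ if she is a fan, and $g_i,a,h_1,h_2$ otherwise. Then the reply $y$ satisfies $h_1\bef_y g_i\bef_y h_2$, and $y_j(h_2)\ge\ell_i$ for all $j$. Consequently,
\begin{equation}\label{eq:loss}
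(n-|R|)\,\ell_i\le1-\capa(R)\qquad\text{for all }R\subseteq F_{h_2}\setminus\{i\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:fans} and~\ref{lem:regular}, (R3) applies. So $y_i(\{a,g_i\})<\beta(Z_i)$ and $y_i(\{h_1,h_2\})\ge\ell_i>0$. Consider the order $\bef_y$ on $T$.

If $g_i$ is first, only agents in $Z_i$ hold it in $y$, and envy-freeness gives $y_i(\{a,g_i\})\ge\beta(Z_i)$. If $g_i$ is last, then $y_i(\{h_1,h_2\})=0$. If $h_2\bef_y g_i\bef_y h_1$, only agents in $F_{h_2}\setminus\{i\}$ hold $h_2$ in $y$. Then $\capa(F_{h_1}\setminus\{i\})\ge\capa(F_{h_2}\setminus\{i\})\ge1$. The agents in $F_{h_1}\setminus\{i\}$ hold no house of $T$ other than $h_1$, so they exhaust it, and again $y_i(\{h_1,h_2\})=0$. All three cases are impossible.

Hence $h_1\bef_y g_i\bef_y h_2$, so $y_i(h_1)=0$ and $y_i(h_2)\ge\ell_i$. Since $i$ ranks $h_2$ last, everyone holds at least as much of it as she does. The agents in $R$ together hold $\capa(R)$ of $h_2$, which gives~\eqref{eq:loss}.
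\end{proof}

Taking $R=\emptyset$ shows that every agent $i$ has
\begin{equation}\label{eq:weak}
X_i\ge\min\{\beta(Z_i),\,3/n\}.
\end{equation}
If each house of $T\setminus\{g_i\}$ is pointed to by some agent other than $i$, we can take $|R|=1$ and obtain
\begin{equation}\label{eq:strong}
X_i\ge\min\{\beta(Z_i),\,\gamma\}.
\end{equation}
If $i$ is a fan, then $Z_i$ contains at most one non-fan, so $\beta(Z_i)>\alpha$. Also $3/n>\alpha$. By~\eqref{eq:weak}, \emph{every agent holds her target}. By~\eqref{eq:order}, two agents with different targets therefore cannot point to each other's targets.

\begin{lemma}\label{lem:empty}
Let $T=\{g,h,h'\}$. Suppose that $F_g=\emptyset$ and that an agent $w$ with target $g$ points to $h$. Then $\ell_w\le1/n$, the house $h'$ is closed, and $|F_{h'}|\ge2$.
\end{lemma}

\begin{proof}
Since $\beta(Z_w)\ge1\ge q$, the first claim follows from~\eqref{eq:weak}. By Lemma~\ref{lem:source} with $S=T$, the other two follow if $h$ is not closed. So suppose that $h$ is closed. No fan holds more of $h$ than $w$, and the at most one non-fan in $F_h$ holds at most $\alpha$ more. Hence
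\begin{equation}\label{eq:share}
\ell_w\ge x_w(h)\ge(1-\alpha)/|F_h|>0,
\end{equation}
and Lemma~\ref{lem:target} applies to $w$.

\emph{Case 1: $F_{h'}\ne\emptyset$.} If $h_2=h$, take $R=F_h\setminus\{w\}$ in~\eqref{eq:loss}. As $h$ is closed, we get $2\ell_w\le1-\capa(R)\le x_w(h)\le\ell_w$, a contradiction. If $h_2=h'$, take $R=\{j\}$ for any $j\in F_{h'}$. With~\eqref{eq:share}, this gives $1-\alpha\le1-q+A_j$. Since $\alpha\le1/(n-2)\le q/2$, we must have $\alpha=1/(n-2)$, and every $j\in F_{h'}$ must be a fan. But then there are two non-fans. They point to different houses and neither points to $g$, so one of them is in $F_{h'}$, a contradiction.

\emph{Case 2: $F_h=N$.} There is at most one non-fan, so $\alpha\le1/(n-1)$. Let $w'$ be an agent with target $h'$. The roles of $(w,g)$ and $(w',h')$ are symmetric. Put $\omega=\frac{n-2}{n(n-1)}$. By~\eqref{eq:share} and the first claim, $\ell_w$ and $\ell_{w'}$ lie in $[\omega,1/n]$. If $w'$ ranked $g$ above $h'$, then $\{h,g\}$ or $\{a,h,g\}$ would be an upper set for her, and so $\ell_{w'}\ge X_w-\alpha\ge3/n-\alpha>1/n$. Thus $w'$ ranks $h'$ above $g$.

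Let $y$ be the reply to $w$ in Lemma~\ref{lem:target}, so that $h\bef_y g\bef_y h'$. In $y$, the $n-1$ agents other than $w$ share $h$. The fans among them hold equal amounts, and the non-fan, if there is one, holds at least as much. So each of these fans holds at most $2/(n-1)$ of $\{a,h\}$. By envy-freeness the same is true of the non-fan. For her the bound is strict, since equality would leave each fan less than $1/(n-1)$ of $h$, and the fans would envy her.

An agent $j\ne w$ who ranks $h'$ above $g$ has $y_j(g)=0$, and therefore
\[
y_j(h')\ge q-\frac2{n-1}=2\omega>\frac1n .
\]
The first inequality is strict if $j$ is a non-fan. Taking $j=w'$, and recalling that everyone holds at least $\ell_w$ of $h'$ in $y$, we get $\ell_w<1/n$. By symmetry $\ell_{w'}<1/n$. So in $x$ both $w$ and $w'$ hold less than $1/n$ of $h$. It follows that both are fans and that some third agent is a non-fan. By symmetry we may assume that she ranks $h'$ above $g$. Then
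\[
1=\sum_j y_j(h')>2\omega+2\omega+(n-2)\omega=\frac{n^2-4}{n^2-n}\ge1,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:aligned}
Every agent is aligned.
\end{lemma}

\begin{proof}
Since $A_e+A_t\ge1/(n-1)$, we have
\begin{equation}\label{eq:betaV}
\beta(V)=\frac{2-A_e-A_t}{n-2}\le\frac{2n-3}{(n-1)(n-2)} .
\end{equation}

\emph{Case 1: $n\ge5$.} By~\eqref{eq:betaV}, $\beta(V)<3/n$. Since $\beta(N)=2/n>\alpha$, the value $\beta(Z)$ strictly increases whenever an agent is deleted from $Z$. Let $Z=V\cup F_b$. For $i\in V$ we have $Z_i\subseteq Z$ and $\beta(Z)\le\beta(V)<3/n$. So~\eqref{eq:weak} gives $X_i\ge\beta(Z)$, with strict inequality if $Z_i\ne Z$. By Lemma~\ref{lem:regular}, the agents in $Z\setminus V$ are fans. They have $\{a,b\}$ as an upper set, so they too hold at least $\beta(Z)$ of it. But the agents in $Z$ together hold at most $|Z|\beta(Z)$ of $\{a,b\}$. Hence $Z_i=Z$ for all $i\in V$. As $|V|\ge2$, this means that $V\subseteq F_b$.

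Now write $\{e,t\}=\{w,w'\}$, and suppose that nobody points to $g_w$. By Lemma~\ref{lem:empty}, two agents point to a house that $w$ does not point to. That house must be $b$, so $w$ points to $g_{w'}$. Then $Z_{w'}=\{e,t\}$, and $\beta(Z_{w'})\ge(1+1/n)/2\ge3/n$. By~\eqref{eq:weak} and~\eqref{eq:follow}, $\ell_w\ge3/n-\alpha>1/n$, contrary to Lemma~\ref{lem:empty}. So one of $e,t$ points to $c$ and the other to $d$. They cannot point to each other's targets, so both are aligned.

\emph{Case 2: $n=4$ and some $F_g$ is empty.} We show that this cannot happen. Take $w,h,h'$ as in Lemma~\ref{lem:empty}, so that $|F_h|\le2$. Note that if $\alpha=1/2$, then $F_h$ and $F_{h'}$ each contain one non-fan.

Suppose that $F_h=\{w,j\}$. By~\eqref{eq:strong}, $\ell_w\le\alpha/3\le1/6$. A non-fan holds at least $1/4$ of her top, so $w$ is a fan. Then $\ell_w\ge x_w(h)\ge1/2-\alpha$, which forces $\alpha=1/2$. So $j$ is a non-fan. Her target is not $g$, by the argument just applied to $w$. It is not $h'$, because $h'$ is closed. So it is $h$, and~\eqref{eq:weak} gives $X_j\ge3/4$. By~\eqref{eq:follow}, $\ell_w\ge1/4$, a contradiction.

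Suppose that $F_h=\{w\}$. If $\alpha\le1/3$, take an agent $j$ with target $h$. Then $\beta(Z_j)=\beta(\{w,j\})\ge2/3$, and~\eqref{eq:weak} and~\eqref{eq:follow} give $\ell_w\ge1/3$, contrary to $\ell_w\le1/4$. If $\alpha=1/2$, then $w$ is a non-fan with top $h$. From $\ell_w\le1/4$ it follows that everyone holds $1/4$ of $h$. Since $h\bef_x g$, everyone ranks $h$ above $g$. The three agents other than $w$ point to $h'$, so they rank $g$ last within $T$. None of them holds $g$ in the reply of Lemma~\ref{lem:target}. There $w$ holds all of $g$ and some of $h_2$, which exceeds $q=1$.

\emph{Case 3: $n=4$ and no $F_g$ is empty.} Two agents point to some house $h$, which is closed by Lemma~\ref{lem:source}. Let $j$ and $k$ be the agents who point to the other two houses. Neither has target $h$, and they cannot point to each other's targets. So one of them, say $k$, is aligned. We use the bound $\sum_{i\in V}X_i\le2\beta(V)$.

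If $j$ is not aligned, she has the same target as $k$, so $V=\{j,k\}$. Agent $k$ holds neither $h$ nor the house that $j$ points to, because the latter precedes $b$ in $\bef_x$. So $X_k=1$. By~\eqref{eq:weak}, $X_j\ge\min\{\beta(V),3/4\}$. Since $\beta(V)\le5/6$ by~\eqref{eq:betaV}, we get $X_j+X_k>2\beta(V)$, a contradiction.

So $j$ and $k$ are both aligned. If some $w\in F_h$ is not, she shares her target with one of them, say $k$, and $V=\{w,k\}$. Inequality~\eqref{eq:strong} applies to both, with $Z_w=V$ and $Z_k=\{k\}$. Since $\gamma=1-\alpha/3>1-\alpha/2\ge\beta(V)$, it gives $X_w\ge\beta(V)$ and $X_k>\beta(V)$, again a contradiction.
\end{proof}

\subsection{The Cycle}

\begin{proof}[Proof of Theorem~\ref{th:four}]
Call a profile \emph{aligned} if all agents are aligned and all agents in $L$ are fans. Such a profile is regular, and $\succ$ is aligned by Lemmas~\ref{lem:fans} and~\ref{lem:aligned}. For an aligned profile, let $\sigma,\tau\in\{0,1\}$ indicate whether $s$ and $t$ are fans, and put
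\[
\alpha=\frac1{n-2+\sigma+\tau},\quad
\beta=\frac{2-(1+\tau)\alpha}{n-2},\quad
\gamma=\frac{3-\alpha}{n-1},\quad
\lambda=q-\gamma=\frac{1-q+\alpha}{n-1}.
\]
Every admissible assignment for an aligned profile has two properties.
\begin{itemize}
\item[(P1)] Only agents in $V$ hold $b$, by Lemma~\ref{lem:source} with $S=T$. So their average share of $\{a,b\}$ is $\beta$. An agent in $V$ who has $\{a,b\}$ as an upper set holds at least $\beta$ of it.
\item[(P2)] An agent other than $e$ who ranks $d$ last holds at most $\lambda$ of $d$. Indeed, if she holds any, then $d$ is last in the order, $e$ holds $q-\alpha$ of it, and everyone holds at least as much as she does.
\end{itemize}

We first bound what $s$ and $t$ receive in $x$. The agents in $K$ do not envy $s$, so (P1) gives $X_s\le\beta$. For $t$ we need the lower order terms of the utilities, so we return to $x^\eta$. Let $B_i=x_i^\eta(\{a,b\})$. Let $i\in V$ deviate to $a,b,c,d$ if she is a fan, and to $b,a,c,d$ otherwise. Her share of $a$ and her total share do not change. Stability, (P1) and (P2) give
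\[
(1-\eta^2)(\beta-B_s)\le\eta^2\bigl(\lambda-x_s^\eta(d)\bigr),\qquad
(1-\eta)(\beta-B_k)\le\eta\bigl(\lambda-x_k^\eta(d)\bigr)\quad(k\in K).
\]
By (P1), $B_k\ge\beta$ for $k\in K$, and $\sum_{k\in K}(B_k-\beta)=\beta-B_s$. The first inequality therefore gives $x_s^\eta(d)\le\lambda$ and $B_k-\beta=O(\eta^2)$. The second then gives $x_k^\eta(d)\le\lambda+O(\eta)$. In the limit, $x_i(d)\le\lambda$ for all $i\in V$. Hence
\[
x_t(d)\ge1-(q-\alpha)-(n-2)\lambda=\lambda,
\]
and so $X_t\le\gamma$.

Now regard $\alpha,\beta,\gamma$ as functions of $(\sigma,\tau)$, and define
\[
U_s(\sigma,\tau)=\beta-\varepsilon_s\sigma\alpha,\qquad
U_t(\sigma,\tau)=\gamma-\varepsilon_t\tau\alpha .
\]
We have shown that the right side of (R2) is at most $U_i(\sigma,\tau)$ for $i\in\{s,t\}$. Agent $s$ can flip $\sigma$ by reporting $a,b,c,d$ or $b,a,c,d$. Agent $t$ can flip $\tau$ by reporting $a,c,b,d$ or $c,a,b,d$. The resulting profiles are aligned. By (P1) and (P2), the left side of (R2) is at least $U_s(1-\sigma,\tau)$ for $s$ and at least $U_t(\sigma,1-\tau)$ for $t$. So $(\sigma,\tau)$ is a PNE of the $2\times2$ game $(U_s,U_t)$. However,
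\begin{align*}
U_s(1,\tau)-U_s(0,\tau)&=\frac1{n-1+\tau}\left(\frac{1+\tau}{(n-2)(n-2+\tau)}-\varepsilon_s\right),\\
U_t(\sigma,1)-U_t(\sigma,0)&=\frac1{n-1+\sigma}\left(\frac1{(n-1)(n-2+\sigma)}-\varepsilon_t\right).
\end{align*}
By~\eqref{eq:eps}, the unique best response of $s$ is $\sigma=\tau$, and that of $t$ is $\tau=1-\sigma$. This game has no PNE, which is the desired contradiction.
\end{proof}

\section{Existence of Pure Nash Equilibria}

We now show that Theorem~\ref{th:main} fails when any of three of its assumptions is relaxed. Throughout this section, $m=n$.

\subsection{Case of Three Agents}

\begin{theorem}\label{th:three}
For $m=n\le3$, PS has a PNE for every utility profile.
\end{theorem}

\begin{proof}
If $n\le2$, or if the true tops are distinct, the truthful profile is a PNE. So let $n=3$, and let agents $1$ and $2$ have true top $a$. We show that the truth is a best response for agent $1$ if agent $2$ ranks $a$ first and agent $3$ ranks $a$ first or second. No report gives agent $1$ more of $a$ than the truth does. It therefore suffices to show that none gives her more of her two best houses together.

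Suppose that agent $3$ ranks $a$ first, and name the houses so that the true ranking of agent $1$ is $a,b,c$. If zero, one or two of the others rank $b$ second, the truth gives her $1$, $5/6$ or $2/3$ of $\{a,b\}$, respectively. Ranking $b$ first gives $1$, $3/4$ or $2/3$. Every other report gives at most $2/3$.

Suppose that agent $3$ reports $b,a,c$. If the true ranking of agent $1$ is $a,c,b$, the truth gives her only $a$ and $c$. If it is $a,b,c$, the truth gives her at least $2/3$ of $\{a,b\}$. Reporting $b,a,c$ gives $2/3$, and every other report gives at most $1/2$.

The same holds with agents $1$ and $2$ exchanged. If the true top of agent $3$ is $a$, the truthful profile is thus a PNE. Otherwise call her true top $b$, and let the others report truthfully. Her two reports with $b$ first give the same allocation, with no $a$ and at least $2/3$ of $b$. Those with $c$ first give no $a$ and at most $1/3$ of $b$. So she has a best response that ranks $a$ first or second, and it completes a PNE.
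\end{proof}

\begin{corollary}
For $m=n$, an efficient and envy-free rule with a PNE at every utility profile exists if and only if $n\le3$.
\end{corollary}

\subsection{Anonymous Rules}

A rule is \emph{anonymous} if permuting the reports permutes the allocations accordingly. Such a rule treats equals equally. In the construction below, agents list the houses of earlier agents as threats. This idea comes from the threat profile of~\cite{AGM15} and the bluff profile of~\cite{AGW17}.

\begin{theorem}\label{th:anon}
For $m=n\ge11$, there is an anonymous and efficient rule that has a PNE for every utility profile.
\end{theorem}

\begin{proof}
Let $r=\lfloor(n-3)/2\rfloor$, so that $r!\ge n$. In any ranking, consider the block of positions $1,\dots,r$ and the block of positions $n-1-r,\dots,n-2$. Relative to a fixed order of the houses, each block displays one of $r!$ permutations, which we number consecutively. The \emph{label} of the ranking is the sum of the two numbers modulo $n$, taken in $\{1,\dots,n\}$. Any label can be reached by reordering either block.

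The rule is as follows. Agents whose label is not shared pick their best remaining house in order of label, as long as more than two agents are unserved. The unserved agents then divide the remaining houses by PS. This rule is anonymous. It is efficient, because a dominating assignment must agree with it on each successive picker, and PS is efficient on what remains.

Let $h_1,\dots,h_n$ be the houses chosen when agents $1,\dots,n$ pick truthfully in this order. An agent $k\le n-2$ reports
\[
\{h_1,\dots,h_{k-2}\},\ h_{k-1},\ h_k,\ \{h_{k+1},\dots,h_{n-2}\},\ h_{n-1},\ h_n ,
\]
where $h_0$ is omitted. Agents $n-1$ and $n$ report $\{h_1,\dots,h_{n-3}\}$, then $h_{n-2}$, and then the last two houses in their true order. Since $2r\le n-3$, each report has a set in braces that covers one of the two blocks. We order these sets so that each agent $k$ has label $k$. Every agent $k\le n-2$ then receives $h_k$, and the last two agents divide $h_{n-1}$ and $h_n$ by PS.

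An agent who deviates and keeps her label faces the same houses as before, and cannot gain. If she changes her label, she shares it with exactly one agent, and the other $n-2$ agents pick. The $p$-th of them has index $p$, $p+1$ or $p+2$, so by induction she picks $h_p$. The deviator is left to share $h_{n-1}$ and $h_n$. This does not help an agent $k\le n-2$, or an agent who already receives the better of these two houses. In the remaining case, agents $n-1$ and $n$ both prefer $h_{n-1}$ and receive half of it. All reports then rank $h_{n-1}$ above $h_n$, so the deviator still receives at most half.
\end{proof}

\subsection{Cardinal Reports}

Finally, let agents report arbitrary utility vectors, with ties allowed, and evaluate envy and Pareto optimality by reported expected utility. We use the theorem of Hylland and Zeckhauser~\cite{HZ79}: for all utilities, there are nonnegative prices $p$ and a Pareto optimal assignment $x$ such that each $x_i$ is a best lottery for $i$ among those of price at most $1$. Such an $x$ is envy-free. That competitive outcomes arise as equilibria of manipulation games is an old idea~\cite{Tho84}, and the next proof adapts it to our setting.

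\begin{theorem}\label{th:card}
For $m=n$, there is a mechanism in which each agent reports a utility vector and proposes an assignment, whose outcome is always Pareto optimal and envy-free for the reported utilities, and which has a PNE for every utility profile.
\end{theorem}

\begin{proof}
If all agents propose the same assignment, and it is Pareto optimal and envy-free for the reports, the mechanism selects it. Otherwise it selects a Hylland--Zeckhauser assignment for the reports.

Take $p$ and $x$ for the true utilities. An agent who spends less than $1$ must receive her favourite house with certainty. Raise the price of each such house to $1$. Every $x_i$ is still optimal, and it now costs exactly $1$, so the prices sum to $n$. Let everyone report $p$ as her utility vector and propose $x$. The mechanism selects $x$. If $i$ deviates and the outcome is $y$, no other agent envies her according to $p$. So $y_i$ costs at most the average, which is $1$, and hence $u_i(y)\le u_i(x)$.
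\end{proof}

\section{Conclusions}

With at least four agents and four houses, no ordinally efficient and envy-free rule on strict rankings guarantees a pure Nash equilibrium for expected-utility agents. The failure of PS is thus forced by the two properties for which it is valued. Equilibrium analyses of such rules that are meant to cover all utilities must allow mixed or approximate equilibria.

Several questions remain. We have not settled the cases of three agents with more than three houses, or of three houses with more than three agents. Our $\delta$ comes from compactness, and it would be useful to know the best approximate equilibrium that an efficient and envy-free rule can guarantee. It is also open whether Theorem~\ref{th:main} holds with ex post efficiency in place of ordinal efficiency, or when agents may report indifferences.

\end{document}
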